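\documentclass[a4paper]{amsart}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jx}{\langle\xi\rangle}
\newcommand{\Hk}[1]{\left\|#1\right\|_{H^k_\mu}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Sobolev error bounds for randomized neural networks]{A Short Proof of Sobolev Error Bounds for Randomized Neural Networks}
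\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorems of De Ryck, Mishra, Shang and Wang on approximation by randomized tanh networks in the $H^1$- and $H^2$-norms. It consists of a one-dimensional lemma on the function $e^{it}$ and a variance computation, and it treats both norms at once. The proof also improves the dimension-independent rates $N^{-1/4}$ and $N^{-1/10+\varepsilon}$ to $N^{-1/3}$, with explicit constants and without rescaling the hidden weights.
\end{abstract}

\maketitle

\section{Introduction}

High-dimensional partial differential equations (PDEs) are out of reach of grid-based methods, which makes neural networks attractive as trial spaces. In a \emph{randomized neural network} the hidden layer is drawn at random and then frozen. For a linear PDE, minimizing the residual then reduces to linear least squares \cite{DS}. Since the residual contains derivatives, the analysis of this method requires approximation bounds in Sobolev norms.

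De Ryck, Mishra, Shang and Wang proved such bounds for tanh networks of width $N$. For Fourier integrals and general weight distributions they state the rates $N^{-1/4}$ in $H^1$ and $N^{-1/10+\varepsilon}$ in $H^2$ \cite[Theorem 3.6]{DMSW}, and they derive a version for Sobolev functions and uniform distributions \cite[Theorem 3.9]{DMSW}. Their proof imports a ReLU representation formula from \cite{GGO,Gonon}, rewrites it in terms of Heaviside functions, and smooths these. The density in that formula has jumps. The second derivatives of the smoothing error are therefore estimated separately on three regions, one of which requires radial symmetry of the weight distribution.

We start instead from the fact that a plane wave is an \emph{exact} superposition of translates of $\tanh'$, so that there is nothing to smooth. This idea goes back to Irie and Miyake \cite{IM} and Funahashi \cite{Fun}, and was used for rates in Sobolev norms in \cite{HSWA,SX}. The work closest to our argument is that of Xu, Li and Huang \cite{XLH}, who truncate and sample such a formula to obtain $H^2$-bounds for uniform and heavy-tailed weights and a decaying activation function, such as a difference of two tanh units. Ridgelet representations give the rate $N^{-1/2}$ for particular heavy-tailed distributions \cite{NS,MG}, and Hu and Wu \cite{HW} prove a $C^2$-bound for parameters in a cube, with a truncation error that depends on the size of the cube.

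These results do not cover the setting of \cite[Theorem 3.6]{DMSW}, where the distribution is fixed and the error bound is insensitive to how rarely large biases occur. We deal with this by replacing the neurons with large bias by neurons with moderate bias. The tool is extrapolation by a truncated Chebyshev series, a classical device whose stability is analyzed by Demanet and Townsend \cite{DT}. The final sampling step is the standard one of \cite{Barron,RR,GGO}. We obtain the following results.
\begin{itemize}
\item Theorem \ref{thm:general} in Section \ref{sec:general} gives the rate $N^{-1/3}$ in both $H^1$ and $H^2$, without radial symmetry. It contains \cite[Theorem 3.6]{DMSW}, including its numerical constant.
\item Theorem \ref{thm:sobolev} in Section \ref{sec:sobolev} follows from the same error estimate. It contains \cite[Theorem 3.9]{DMSW}, with better rates and two fewer derivatives of the target function.
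\end{itemize}
The statements in \cite{DMSW} concern the activation function $\tanh$, whereas the proofs there construct networks with activation function $\tanh(\cdot/\varepsilon)$, where $\varepsilon$ depends on $N$. We prove the statements for $\tanh$ itself. If rescaling is allowed, even the extrapolation can be omitted (Remark \ref{rem:rescale}).

\section{Preliminaries}

We fix the notation for networks (Section \ref{sec:networks}) and norms (Section \ref{sec:norms}).

\subsection{Randomized neural networks}\label{sec:networks}

Throughout, $\sigma=\tanh$. Given iid random pairs $(A_i,V_i)\in\R^d\times\R$, we consider
\begin{equation}\label{eq:network}
U_W(x)=W_0+\sum_{i=1}^N W_i\,\sigma(A_i\cdot x+V_i).
\end{equation}
By \emph{output weights} we mean real numbers $W_0,\dots,W_N$ that depend measurably on these pairs. As $W_0$ is free, we may work with the centered neurons
\[
\varphi_{\xi,v}(x)=\sigma(\xi\cdot x+v)-\sigma(v),\qquad\text{which satisfy}\quad \varphi_{-\xi,-v}=-\varphi_{\xi,v}.
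\]

\subsection{Sobolev norms}\label{sec:norms}

We write $|\xi|$ for the Euclidean norm, $\jx=(1+|\xi|^2)^{1/2}$, and $B_r^d$ for the centered ball of radius $r$ in $\R^d$. Fix $M\geq1$, let $\mu$ be the uniform probability measure on $B_M^d$, and for $k\in\{1,2\}$ set
\[
\Hk{f}^2=\sum_{\|\nu\|_1\leq k}\int|D^\nu f|^2\,d\mu .
\]
For a ridge function $f(x)=g(\xi\cdot x)$ the chain rule gives
\begin{equation}\label{eq:ridge}
\Hk{f}^2\leq\sum_{j=0}^k|\xi|^{2j}\int|g^{(j)}(\xi\cdot x)|^2\,d\mu(x).
\end{equation}
Put $Q(\xi,v)=\int\sigma'(\xi\cdot x+v)^2\,d\mu(x)\leq1$. Since $|\sigma|\leq1$ and $|\sigma''|\leq2\sigma'$, it follows that
\begin{equation}\label{eq:neuron}
\Hk{\varphi_{\xi,v}}^2\leq4+\big(|\xi|^2+4(k-1)|\xi|^4\big)Q(\xi,v)\leq4\jx^{2k}.
\end{equation}
On the whole space we use $\|u\|_{H^s}^2=\int\jx^{2s}|\widehat u(\xi)|^2\,d\xi$, with the unitary Fourier transform.

\section{Error bounds for randomized NNs in Sobolev norms}

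\subsection{Fourier integrals and general weight distributions}\label{sec:general}

We first approximate $e^{it}$ on an interval, using only biases from a slightly larger interval.

\begin{lemma}\label{lem:wave}
Let $n\in\N_0$. For every $T\geq0$ there is a function $w_T:\R\to\C$ that vanishes outside $[-T-\frac32,T+\frac32]$, satisfies $|w_T|\leq2^n$, and for which
\begin{equation}\label{eq:wave}
r_T(t):=e^{it}-\int_\R w_T(b)\,\sigma'(t+b)\,db
\end{equation}
satisfies $|r_T|\leq6\cdot4^{-n}$ and $|r_T'|\leq84\cdot4^{-n}$ on $[-T,T]$. The map $(T,b)\mapsto w_T(b)$ is measurable.
\end{lemma}

\begin{proof}
The Fourier transform of $\sigma'=\cosh^{-2}$ at $1$ is $\int e^{-ib}\sigma'(b)\,db=\pi/\sinh(\pi/2)$. Translating $b$ gives
\begin{equation}\label{eq:exact}
e^{it}=\kappa\int_\R e^{-ib}\sigma'(t+b)\,db,\qquad\kappa=\frac{\sinh(\pi/2)}{\pi}<\frac34 .
\end{equation}
It remains to replace the two tails of this integral.

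\textbf{Step 1: a series expansion.} For $t\geq0$, the substitution $y=\frac54-5e^{-2b}$ gives
\[
\sigma'(t+b)\,db=f_t(y)\,dy,\qquad f_t(y)=\frac{10e^{2t}}{(a-y)^2},\qquad a=\frac54+5e^{2t}\geq\frac{25}4 .
\]
Let $\beta=\frac12\ln20<\frac32$. The tail $b>\beta$ corresponds to $1<y<\frac54$, and $-1\leq y\leq1$ corresponds to a subinterval of $(0,\beta]$. For complex $|y|\leq\frac{65}{16}$ we have $|a-y|\geq a/3$. As $10e^{2t}\leq2a$, this yields
\[
|f_t(y)|\leq\frac{18}{a}\leq\frac{72}{25},\qquad|\partial_tf_t(y)|=\Big|2-\frac{20e^{2t}}{a-y}\Big|\,|f_t(y)|\leq14\,|f_t(y)|.
\]
The function $(z-z^{-1})f_t(\frac12(z+z^{-1}))$ is holomorphic near the annulus $\frac18\leq|z|\leq8$ and changes sign under $z\mapsto z^{-1}$. Its Laurent series therefore has the form
\begin{equation}\label{eq:laurent}
(z-z^{-1})\,f_t\Big(\frac{z+z^{-1}}2\Big)=\sum_{j\geq1}c_j(t)\,(z^j-z^{-j}),
\end{equation}
and Cauchy's formula on $|z|=8$ gives $|c_j(t)|\leq24\cdot8^{-j}$ and $|c_j'(t)|\leq14\cdot24\cdot8^{-j}$.

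\textbf{Step 2: one tail.} Taking $z=e^\eta$ in \eqref{eq:laurent}, so that $y=\cosh\eta$ and $b=b(\eta)$, we find
\[
\int_\beta^\infty e^{-ib}\sigma'(t+b)\,db=\sum_{j\geq1}m_jc_j(t),\qquad m_j=\int_0^{\ln2}e^{-ib(\eta)}\sinh(j\eta)\,d\eta,\qquad|m_j|\leq2^{j-1}.
\]
Taking $z=e^{i\theta}$ instead turns \eqref{eq:laurent} into a sine series, whence
\[
c_j(t)=\frac2\pi\int_{-1}^1\sin(j\arccos y)f_t(y)\,dy=\frac2\pi\int_{|y(b)|\leq1}\sin(j\arccos y(b))\,\sigma'(t+b)\,db .
\]
Define $h(b)=\frac2\pi\sum_{j=1}^nm_j\sin(j\arccos y(b))$ if $|y(b)|\leq1$, and $h(b)=0$ otherwise. Then $h$ vanishes outside $(0,\beta]$, $|h|\leq2^n-1$, and
\[
\Delta(t):=\int_\beta^\infty e^{-ib}\sigma'(t+b)\,db-\int_\R h(b)\,\sigma'(t+b)\,db=\sum_{j>n}m_jc_j(t).
\]
Summing the geometric series gives $|\Delta(t)|\leq4\cdot4^{-n}$ and $|\Delta'(t)|\leq56\cdot4^{-n}$ for all $t\geq0$.

\textbf{Step 3: both tails.} Set
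\[
w_T(b)=\kappa\Big(e^{-ib}\one_{\{|b|\leq T+\beta\}}+e^{-iT}h(b-T)+e^{iT}\,\overline{h(-b-T)}\Big).
\]
The last two terms have disjoint supports, so $|w_T|\leq2^n$. Since $\sigma'$ is even, \eqref{eq:exact} gives $r_T(t)=\kappa\big(e^{-iT}\Delta(T+t)+e^{iT}\,\overline{\Delta(T-t)}\big)$. The claim follows from $2\kappa<\frac32$.
\end{proof}

Integrating over the frequencies and sampling now gives an error bound for an arbitrary density of the hidden parameters. For $G:\R^d\to\C$ and $\xi\in\R^d$ we write
\[
\cG(\xi)=|G(\xi)|+|G(-\xi)|,\qquad J_\xi=\big[-M\|\xi\|_1-\tfrac32,\,0\big].
\]

\begin{proposition}\label{prop:main}
Let $G\in L^1(\R^d;\C)$, let $u(x)=\re\int e^{i\xi\cdot x}G(\xi)\,d\xi$ on $B_M^d$, and let $(A_1,V_1)$ have density $p$. With the convention $0/0=0$, define
\[
\cS_k=\int_{\R^d}\jx^k\cG(\xi)\,d\xi,\qquad\cV_k=\int_{\R^d}\int_{J_\xi}\frac{\cG(\xi)^2\Hk{\varphi_{\xi,v}}^2}{p(\xi,v)}\,dv\,d\xi .
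\]
For all $N\in\N$ and $\lambda\geq1$ there are output weights $W$ such that
\begin{equation}\label{eq:main}
\E\Hk{u-U_W}\leq\frac{42M\cS_k}{\lambda^2}+2\lambda\sqrt{\frac{\cV_k}{N}},\qquad k=1,2.
\end{equation}
\end{proposition}

\begin{proof}
The weights below do not depend on $k$, and we may assume that $\cS_k$ and $\cV_k$ are finite. Choose $n$ with $\lambda\leq2^n<2\lambda$, and let $w_\xi$, $r_\xi$ be the functions of Lemma \ref{lem:wave} for $T=M\|\xi\|_1$.

\textbf{Step 1: an infinitely wide network.} For $x\in B_M^d$, integrating \eqref{eq:wave} from $0$ to $\xi\cdot x$ gives
\[
e^{i\xi\cdot x}=1+i\int_\R w_\xi(v)\varphi_{\xi,v}(x)\,dv+i\rho_\xi(x),\qquad\rho_\xi(x)=\int_0^{\xi\cdot x}r_\xi(t)\,dt .
\]
As $|\xi\cdot x|\leq M|\xi|\leq T$, the lemma and \eqref{eq:ridge} show that $\Hk{\rho_\xi}\leq84M4^{-n}\jx^k$. Multiply by $G(\xi)$, integrate over $\xi$, take real parts, and substitute $(\xi,v)\mapsto(-\xi,-v)$ in the region $v>0$. The result is
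\begin{equation}\label{eq:bias}
\Hk{u-u_n}\leq42M4^{-n}\cS_k,\qquad u_n:=u(0)+\int_{\R^d}\int_\R\alpha(\xi,v)\varphi_{\xi,v}\,dv\,d\xi,
\end{equation}
where $\alpha(\xi,v)=\one_{J_\xi}(v)\re\big[iG(\xi)w_\xi(v)-iG(-\xi)w_\xi(-v)\big]$. In particular $|\alpha(\xi,v)|\leq2^n\cG(\xi)$.

\textbf{Step 2: sampling.} Since $\cV_k<\infty$, we have $p>0$ almost everywhere on $\{\alpha\neq0\}$. Put
\[
W_i=\frac{\alpha(A_i,V_i)}{Np(A_i,V_i)}\quad(1\leq i\leq N),\qquad W_0=u(0)-\sum_{i=1}^NW_i\,\sigma(V_i).
\]
Then $U_W-u(0)$ is the average of the iid elements $NW_i\varphi_{A_i,V_i}$ of the Hilbert space $H^k_\mu$. They have mean $u_n-u(0)$ and second moment at most $4^n\cV_k$. Hence $\E\Hk{u_n-U_W}^2\leq4^n\cV_k/N$, which together with \eqref{eq:bias} proves \eqref{eq:main}.
\end{proof}

To prove the two theorems we only have to bound $\cS_k$ and $\cV_k$. The first theorem concerns the generalized networks of \cite{DMSW}, under Assumptions 3.1 and 3.3 of that paper.

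\begin{assumption}\label{ass:general}
The biases are $V_i=B_i-Y_i$, where the triples $(A_i,B_i,Y_i)$ are iid and
\begin{itemize}
\item $A_1$ and $B_1$ are independent, with strictly positive densities $\pi_A$ on $\R^d$ and $\pi_B$ on $\R$;
\item given $(A_1,B_1)$, the variable $Y_1$ is uniform on $[0,2M\|A_1\|_1+1]$;
\item $\overline F(r):=2\int_{-r}^0\pi_B(b)^{-1}\,db$ is finite for every $r\in\R$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:general}
Let Assumption \ref{ass:general} hold, and let $u:\R^d\to\R$ satisfy $u(x)=\int e^{i\xi\cdot x}G(\xi)\,d\xi$ on $B_M^d$ for some $G\in L^1(\R^d;\C)$. Put $\Phi(\xi)=1+\overline F(M\|\xi\|_1)+\overline F(1)-\overline F(-1)$ and
\[
\cI_m=\max_{j\in\{0,\dots,m\}}\Big(\int_{\R^d}|\xi|^j\,\Phi(\xi)\frac{\cG(\xi)^2}{\pi_A(\xi)}\,d\xi\Big)^{1/2}.
\]
For every $N\in\N$ there are output weights $W$ such that
\[
\E\|u-U_W\|_{H^1_\mu}\leq\frac{100Md\,\cI_2}{N^{1/3}}\qquad\text{and}\qquad\E\|u-U_W\|_{H^2_\mu}\leq\frac{100Md\,\cI_4}{N^{1/3}} .
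\]
\end{theorem}

\begin{proof}
For $\xi\neq0$ write $T=M\|\xi\|_1$ and $L=2T+1$. The density of $(A_1,V_1)$ is
\[
p(\xi,v)=\frac{\pi_A(\xi)\,q(v)}{L},\qquad q(v)=\int_v^{v+L}\pi_B(b)\,db .
\]

\textbf{Step 1: the factor $1/q$.} Let $K=[-\max\{T,1\},1]$, so that $\int_K1/\pi_B\leq\Phi(\xi)/2$. For $v\in J_\xi$ the intervals $K$ and $[v,v+L]$ overlap, and the length $\ell(v)$ of their intersection is concave in $v$. At the endpoints of $J_\xi$ we have
\[
\ell(0)=1,\qquad\ell(-T-\tfrac32)=\min\{T-\tfrac12,1\}+\max\{T,1\}\geq T+\tfrac12 .
\]
The Cauchy--Schwarz inequality gives $\ell(v)^2\leq q(v)\Phi(\xi)/2$. Bounding $\ell$ from below by the affine function with end values $T+\frac12$ and $1$, we obtain
\begin{equation}\label{eq:q}
\int_{J_\xi}\frac{dv}{q(v)}\leq\frac{\Phi(\xi)}2\cdot\frac{T+3/2}{T+1/2}\leq\frac32\Phi(\xi).
\end{equation}

\textbf{Step 2: the factor $L$.} The ball $B_M^d$ contains the double cone over a central section, whose volume is $2M/d$ times the area of that section. Under $\mu$, the density of $\xi\cdot x$ is therefore at most $d/(2M|\xi|)$. Since $\int_\R(\sigma')^2=\frac43$, we get $Q(\xi,v)\leq\min\{1,2d/(3M|\xi|)\}$. Using $L\leq1+2M\sqrt d\,|\xi|$, we find $LQ\leq\frac73d^{3/2}$ and $L\leq M\sqrt d\,(2+|\xi|^2)$. By \eqref{eq:neuron},
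\begin{equation}\label{eq:L}
L\Hk{\varphi_{\xi,v}}^2\leq Md^{3/2}\big(8+\tfrac{19}3|\xi|^2+\tfrac{28}3(k-1)|\xi|^4\big)\leq10Md^{3/2}\jx^{2k}.
\end{equation}

\textbf{Step 3: conclusion.} Expanding $\jx^{2k}$ shows that $\int\jx^{2k}\Phi\,\cG^2/\pi_A\leq4\cI_{2k}^2$. Thus \eqref{eq:q} and \eqref{eq:L} give $\cV_k\leq60Md^{3/2}\cI_{2k}^2$, and the Cauchy--Schwarz inequality with $\Phi\geq1$ gives $\cS_k\leq2\cI_{2k}$. Apply Proposition \ref{prop:main} with $\lambda=N^{1/6}$ and note that $84+2\sqrt{60}<100$.
\end{proof}

The bounds in \cite[Theorem 3.6]{DMSW} are $100Md\,\cI_2N^{-1/4}$ and $C_\gamma d(\pi_A(0)+d)M\cI_4N^{-\gamma/(2(2+\gamma))}$ for $\gamma\in(0,\frac12)$. Both follow from Theorem \ref{thm:general}, with $C_\gamma=100$.

\subsection{Sobolev functions and uniformly distributed weights}\label{sec:sobolev}

We turn to the distribution of \cite[Assumption 3.7]{DMSW}. As in that paper, we discard the frequencies that cannot be sampled.

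\begin{assumption}\label{ass:uniform}
For a radius $R\geq1$, the pairs $(A_i,V_i)$ are iid and uniformly distributed on $B_R^d\times[-3M\sqrt dR-1,2]$.
\end{assumption}

\begin{theorem}\label{thm:sobolev}
Let $k\in\{1,2\}$, let $s\geq(d+1)/2$ and let $u\in H^{k+s}(\R^d)$ be real-valued. If Assumption \ref{ass:uniform} holds and $N\geq R^{d+1}$, there are output weights $W$, not depending on $k$, such that
\begin{equation}\label{eq:anyR}
\E\Hk{u-U_W}\leq\bigg(R^{d/2-s}+100M\sqrt d\,\Big(\frac{R^{d+1}}N\Big)^{1/3}\bigg)\|u\|_{H^{k+s}} .
\end{equation}
In particular, for every $N\in\N$ the radius $R=N^{1/(2s+3)}$ gives
\begin{equation}\label{eq:rate}
\E\Hk{u-U_W}\leq\frac{101M\sqrt d\,\|u\|_{H^{k+s}}}{N^{2\vartheta/3}},\qquad\vartheta=\frac{s-d/2}{2s+3}.
\end{equation}
\end{theorem}

\begin{proof}
Let $G=(2\pi)^{-d/2}\widehat u\,\one_{B_R^d}$ and $u^R(x)=\int e^{i\xi\cdot x}G(\xi)\,d\xi$. As $u$ is real, so is $u^R$, and $\cG=2|G|$. The area $\omega_d$ of the unit sphere satisfies $\vol(B_1^d)\leq\omega_d\leq d2^d\leq\frac13(2\pi)^d$. By the Cauchy--Schwarz inequality and $2s-d\geq1$,
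\begin{align*}
\Hk{u-u^R}&\leq(2\pi)^{-d/2}\int_{|\xi|>R}\jx^k|\widehat u|\,d\xi\leq\Big(\frac{\omega_dR^{d-2s}}{(2\pi)^d}\Big)^{1/2}\|u\|_{H^{k+s}}\leq R^{d/2-s}\|u\|_{H^{k+s}},\\
\cS_k&\leq2\Big(\frac{\vol(B_1^d)+\omega_d}{(2\pi)^d}\Big)^{1/2}\|u\|_{H^{k+s}}\leq2\|u\|_{H^{k+s}} .
\end{align*}
For $|\xi|\leq R$ the interval $J_\xi$ lies in the range of the biases and has length at most $2M\sqrt d\,\jx$. On it,
\[
1/p=\vol(B_1^d)R^d(3M\sqrt dR+3)\leq2(2\pi)^dM\sqrt d\,R^{d+1}.
\]
Together with \eqref{eq:neuron} this gives
\[
\cV_k\leq64M^2dR^{d+1}\int_{\R^d}\jx^{2k+1}|\widehat u|^2\,d\xi\leq64M^2dR^{d+1}\|u\|_{H^{k+s}}^2 .
\]
Proposition \ref{prop:main}, applied to $u^R$ with $\lambda=(N/R^{d+1})^{1/6}$, now yields \eqref{eq:anyR}. For $R=N^{1/(2s+3)}$ we have $R^{d/2-s}=N^{-\vartheta}$ and $R^{d+1}/N\leq N^{-2\vartheta}\leq1$, which proves \eqref{eq:rate}.
\end{proof}

The radius in \eqref{eq:rate} is the one chosen in the proof of \cite[Theorem 3.9]{DMSW}. That theorem has the prefactor $C_\gamma M^2d^2\|u\|_{H^{k+2+s}}$. Its exponent is $\vartheta/3$ in $H^1$ (or $\vartheta/2$, at the end of its proof) and $\gamma\vartheta/(\gamma+2)<\vartheta/5$ in $H^2$. All of these bounds follow from \eqref{eq:rate}, with $C_\gamma=101$.

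We close with two remarks on the formulation of the theorems. Neither is used above.

\begin{remark}\label{rem:rescale}
Suppose that $\sigma$ may be replaced by $\sigma_\varepsilon=\sigma(\cdot/\varepsilon)$ with $0<\varepsilon\leq1$, as in the proofs of \cite{DMSW}. Then Steps 1--3 of Lemma \ref{lem:wave} are unnecessary. Indeed, \eqref{eq:exact} holds for $\sigma_\varepsilon$ with $\kappa_\varepsilon=\sinh(\pi\varepsilon/2)/(\pi\varepsilon)\leq\kappa$, and the plain truncation $w_T(b)=\kappa_\varepsilon e^{-ib}\one_{\{|b|\leq T+3/2\}}$ satisfies $|w_T|\leq1$ and $|r_T|,|r_T'|\leq6\varepsilon^{-1}e^{-3/\varepsilon}$ on $[-T,T]$. Since $\sigma_\varepsilon'\leq\varepsilon^{-1}\sigma'$ and $|\sigma_\varepsilon''|\leq2\varepsilon^{-2}\sigma'$, the bounds \eqref{eq:neuron} grow by at most a factor $\varepsilon^{-2k}$. With $\varepsilon=1/(1+\ln N)$, the proofs of Proposition \ref{prop:main} and Theorem \ref{thm:general} then give the error bound $CMd\,\cI_{2k}(1+\ln N)^kN^{-1/2}$, where $C$ is an absolute constant.
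\end{remark}

\begin{remark}
The radius has to be chosen, here as in \cite{DMSW}: no $H^1$-bound that tends to zero with $N$ can hold uniformly in $R$. To see this, let $d=M=1$, fix $N$, and write $A_i=Ra_i$ and $V_i=2-(3R+3)b_i$ with $(a_i,b_i)$ uniform on $[-1,1]\times[0,1]$. Almost surely, as $R\to\infty$, each function $\sigma'(A_ix+V_i)$, normalized in $L^2_\mu$, concentrates at the point of $[-1,1]$ nearest to $3b_i/a_i$ and so tends weakly to zero. The interior concentration points are distinct. The functions that concentrate at a common endpoint converge, after dilation by $R$, to exponentials with distinct rates $2|a_i|$. The Gram matrix thus has an invertible limit, so the projection of $u'$ onto the span of these functions tends to zero. By Fatou's lemma, $\liminf_{R\to\infty}\E\|u-U_W\|_{H^1_\mu}\geq\|u'\|_{L^2_\mu}$ for every choice of output weights.
\end{remark}

\section{Conclusion}

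Both approximation theorems of \cite{DMSW} follow from the single estimate \eqref{eq:main}, which comes from approximating plane waves directly by tanh neurons. The ReLU representation formula, the smoothing of the Heaviside function and the separate analysis of second derivatives near the jumps are no longer needed. The resulting bounds hold for the hidden weights exactly as they are sampled. We do not claim that the exponent $1/3$ is optimal in this setting.

\end{document}
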